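# Eliminating Belief-Based Discrimination in Online Markets: Stereotype-Proof Ratings and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Employers read a worker's reviews through their beliefs about his social group, so a wrong stereotype costs him jobs. Monachou and Ashlagi asked whether any platform policy can remove this discrimination permanently. We show that, for Bayesian employers, a rating rule can. The rule combines the worker's record with a confidential sample of his peers. Every employer's posterior then equals the displayed score *exactly*, even if she is certain of a false stereotype. The platform needs to know only the set of possible stereotypes. When feedback is exogenous, we characterize when such rules exist and the best payoffs they can achieve. With about $n$ peers the loss is $O(n^{-1/2})$, and this rate is optimal. In the review market of Monachou and Ashlagi, a lifetime logarithmic in the strength of the stereotypes is necessary and sufficient for such a rule. The discrimination gap is then zero from a worker's first period onward.

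## 1 Introduction

Discrimination is well documented on online platforms [4], and it weakens as users collect reviews [2, 11]. This points to mistaken beliefs as one of its sources. Monachou and Ashlagi [12] model a labor platform on which some employers underestimate the skills of a minority group. They propose a matching policy to narrow the resulting welfare gap. They close by asking how the form of the platform's information affects hiring, and whether any policy eliminates discrimination altogether.

There is a natural reason to expect a negative answer. Suppose that a rating is computed from the worker's own record, and that two Bayesian employers agree on how it is generated. Then the ratio of their posterior odds equals the ratio of their prior odds, whatever the design of the rating [1].

We escape this obstacle by letting the rating depend on a confidential sample of other workers from the same group. A pessimistic employer expects that sample to be poor. She therefore believes that the platform has already marked the worker down, and that he needed a better record to earn his score. We show that this inference can be made to cancel her pessimism exactly, at every score and for every stereotype at once. We call such a rule *stereotype-proof*.

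With exogenous feedback, these rules exist precisely when individual evidence is able to overturn every stereotype (Theorem 1). Apart from a restriction on the most extreme scores, they can approximate anything achievable by a platform that knows the truth and faces unbiased employers (Theorem 2). We find the optimal dependence on the sample size (Theorem 3), and we obtain a zero discrimination gap in the market of [12] (Theorem 4). The characterization extends to employers who also misjudge how informative a group's records are (Theorem 5).

Our employers are Bayesian, as in the variant proposed in Appendix E.2 of [12]. The main model of [12] uses a fixed formula in review counts, which does not specify a response to other displays.

The closest earlier result is due to Gillis et al. [7]. They show that group-aware predictions reduce a biased decision-maker's disparities in large samples, and note that this may fail for dogmatic priors. Our conclusion is exact, holds with finite samples, and does not require anyone to revise a stereotype. Escudé et al. [5] study how misperceptions interact with the informativeness of individual signals. Zu et al. [16] learn signaling schemes that are persuasive with high probability under an unknown true prior, with square-root regret up to a logarithm. Their sender observes the state. Our platform never observes skills and must satisfy equalities under every prior, including false ones. Work on persuasion through calibrated forecasts [9, 15] requires calibration with respect to the actual data. That alone does not convince an employer who expects different data.

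Technically, the starting point is the empirical Bayes idea [14], although a plug-in posterior does not suffice: a dogmatic employer can typically recover the record from the score and reapply her own prior. We first build an exact base rule by a betting argument, in the spirit of the minimax proof of calibration [6, 8]. We implement it with Bernoulli factories [10, 13], which Dughmi et al. [3] used to obtain exact incentive constraints. We then repair any desired rating with a small reserve of extreme scores, a device related to the robustification in [16]. Leave-one-out weights make the repair exact at the optimal cost.

## 2 Model

As in [12], a continuum of workers and employers is matched uniformly at random in each period. Workers stay for $K$ periods and the market is in steady state. The age of the worker whom an employer meets is therefore uniform on $\{1,\dots,K\}$.

**Agents.** A worker has a public group, $A$ or $B$, and a hidden skill $Q$ in a finite set $\mathcal Q$. Let $\Delta$ be the simplex of distributions on $\mathcal Q$, with interiors taken in its affine hull. Each group's skill distribution $\theta$ lies in a compact set $\Theta\subset\operatorname{int}\Delta$ that affinely spans $\Delta$. The platform knows $\Theta$ but not $\theta$.

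An employer's *stereotype* is any probability distribution on $\Theta$, possibly a point mass at a false value. The platform applies the same rule to each group separately, so we fix one group. We write $\|\cdot\|$ for the $\ell_1$ norm and $\circ$ for the coordinatewise product. Vectors are also divided coordinatewise.

**Evidence.** A worker enters with a record $X\sim f_Q$, which may be uninformative. In each period the platform displays a *score* $s\in\Delta$. The employer sees only the score and the group. If she acts on the belief $s$, the platform observes an outcome $o$ with probability $g_Q(o\mid s)$.

Records and outcomes take finitely many values, and $g$ is continuous in $s$. The likelihood ratios of $f$ and $g$ between skill levels are bounded. Feedback is *exogenous* if $K=1$ or if $g$ does not depend on $s$.

The platform can also draw independent *peer signals*. Each comes from a random member of the group and has law $p_q$ if his skill is $q$. The laws $p_q$ have a common finite support and are linearly independent. Hence each signal yields a bounded vector $T$ with $\mathbb E_\theta T=\theta$ for all $\theta$.

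**Rating system.** A *plan* assigns a score to each possible history of the worker, that is, to his record and past outcomes. A *mixed plan* is a distribution over plans. Let $S$ be the score displayed at a uniformly random age. A mixed plan is *calibrated at $\theta$* if

$$\mathbb P_\theta(Q=q\mid S)=S_q\quad\text{almost surely, for all }q. \tag{1}$$

A *rule* acts when a worker arrives. It draws fresh peer signals, stops almost surely, and selects his plan, possibly at random. The platform commits publicly to the rule and keeps the signals and the plan confidential. Under $\theta$, the rule induces a mixed plan $\zeta_\theta$.

**Definition.** A rule is *stereotype-proof* if $\zeta_\theta$ is calibrated at $\theta$ for every $\theta\in\Theta$.

Using scores as messages loses nothing. If any system of messages gives all stereotypes the same posterior, we can rename each message by that posterior.

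**The review market.** Our leading example is the market of [12]. Here $\mathcal Q=\{H,L\}$, entry records are uninformative, and we identify a distribution with the probability of $H$. A hire at age $k$ gives the employer

$$A_k+\mathbf 1_{\{Q=H\}}+P_k .$$

She observes $A_k$ first, so with belief $s$ she hires if $A_k+s+\mu_P\ge0$, where $\mu_P=\mathbb EP_k$. After a hire she leaves a review with probability $\eta>0$. It is good if her utility is nonnegative and bad otherwise.

The shocks are independent, with continuous distribution functions and supports $[\underline a,\overline a]$ and $[\underline p,\overline p]$. From Assumption 1 of [12] we use

$$\mathbb P(A_k+\mu_P\ge0)>0,\qquad \underline a+\overline p>0,\qquad \overline a+1+\underline p<0. \tag{2}$$

Appendix A shows that this market fits our model, with ordinary reviews supplying the peer signals.

**Worker welfare.** Given $\delta\in(0,1)$, let $W_Q^c(K)$ be the expected $\delta$-discounted number of hires of a worker of group $c$ and skill $Q$. The *discrimination gap* is $d(Q,K)=W_Q^A(K)-W_Q^B(K)$.

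## 3 Effects of Ratings on Belief-Based Social Bias

We begin with what a stereotype-proof rule accomplishes. All proofs are in the appendices.

**Lemma 1.** *Under a stereotype-proof rule, taking scores at face value is an equilibrium for every population of stereotypes. If the two groups have the same skill distribution, then in this equilibrium the scores and outcomes of equally skilled workers have the same joint law in both groups.*

An employer's encounters with other workers do not disturb this conclusion. Given $\theta$, they are independent of the current worker, so they only change her stereotype.

**How far evidence can move a belief.** Consider the posteriors of an observer who has prior $\theta$ and sees the plan and the worker's whole history at the start of period $K$. Let $\mathcal D(\theta)$ be their convex hull under the plan that always displays $\theta$. Let $\overline{\mathcal D}(\theta)$ be their closed convex hull over all plans. Define

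$$\mathcal C=\bigcap_{\theta\in\Theta}\mathcal D(\theta),\qquad \overline{\mathcal C}=\bigcap_{\theta\in\Theta}\overline{\mathcal D}(\theta).$$

These are the beliefs that evidence can justify starting from every stereotype. With exogenous feedback, $\mathcal C=\overline{\mathcal C}$.

**Theorem 1 (Existence of stereotype-proof ratings).**

1. *If a stereotype-proof rule exists, then $\Theta\subset\operatorname{int}\overline{\mathcal C}$, and its scores lie in $\overline{\mathcal C}$ almost surely.*
2. *If $\Theta\subset\operatorname{int}\mathcal C$, then a stereotype-proof rule exists.*

*In particular, with exogenous feedback such a rule exists if and only if $\Theta\subset\operatorname{int}\mathcal C$.*

With two skill levels, the condition has a simple meaning. The best history must lift the greatest pessimist above the prior of the greatest optimist, and the worst history must do the reverse. These histories may be arbitrarily rare.

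Part 1 also explains why age is hidden. If newcomers in the review market were identified as such, they would form a separate market with $\overline{\mathcal D}(\theta)=\{\theta\}$. No rule could be stereotype-proof for them.

## 4 Policy Design

We now construct stereotype-proof rules that are also informative. Suppose that $\Theta\subset\operatorname{int}\mathcal C$. Fix a compact set $\mathcal R$ of desired scores and a polytope $\mathcal P$ with

$$\Theta\subset\mathcal R\subset\operatorname{int}\mathcal P,\qquad \mathcal P\subset\operatorname{int}\mathcal C .$$

Such a polytope exists for every compact $\mathcal R\subset\operatorname{int}\mathcal C$. Constants in Sections 4.1 and 4.2 may depend on the market, $\Theta$ and $\mathcal R$.

### 4.1 A base rule

The first step is an exact rule that may reveal little, but that holds a known reserve of extreme scores.

**Lemma 2.** *There are $\rho,c>0$ and a stereotype-proof rule with the following properties for every $\theta\in\Theta$.*

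1. *It chooses among finitely many plans, each with probability at least $1/c$.*
2. *It uses $N$ signals, where $\mathbb P_\theta(N>m)\le ce^{-m/c}$.*
3. *For each vertex $a$ of $\mathcal P$, some period-$K$ displays of $a$ are privately marked as tokens $\hat a$. At a random age, $\mathbb P_\theta(Q=q,\text{ token }\hat a)=\rho\,a_q$.*

Neither the mass nor the skill composition of the tokens depends on $\theta$. Since tokens occur in the last period, replacing them by other scores has no effect on the worker's other displays.

### 4.2 Peer Calibration (PC) policy

The policy takes a guess $\gamma\in\Theta$ and a target mixed plan $\zeta$ that is calibrated at $\gamma$ and has scores in $\mathcal R$. Let $\pi$ be the law of its score under $\gamma$. If the truth is $\gamma+e$, the joint law of skill and score under $\zeta$ is the vector measure

$$\big(s+(e/\gamma)\circ s\big)\,\pi(ds). \tag{3}$$

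Tokens can cancel the error term. Because $\mathcal R\subset\operatorname{int}\mathcal P$, there are a constant $c_\alpha$ and nonnegative coefficients $\alpha_a(s,e)$ and $\tau(e)$ such that

$$\sum_a\alpha_a(s,e)\,a=\tau(e)\,s-(e/\gamma)\circ s,\qquad \sum_a\alpha_a(s,e)\le c_\alpha\|e\| \tag{4}$$

for all $s\in\mathcal R$ and $e\in\mathbb R^{\mathcal Q}$ (see Appendix C). Put $\sigma=c_\alpha/\rho$. For each arriving worker, PC proceeds as follows.

1. **Learning.** Draw $T_1,\dots,T_n$, and let $\bar T_{-i}$ be their mean without $T_i$. Compute
$$t_i=\|\bar T_{-i}-\gamma\|+n^{-1/2},\quad w_i=\frac1{1+\sigma t_i},\quad w=\frac1n\sum_iw_i,\quad \tilde\theta=\frac{\sum_iw_iT_i}{\sum_iw_i}.$$

2. **Rating.** With probability $w$, draw the plan from $\zeta$. Otherwise run the base rule on fresh signals. In the resulting plan, replace each token $\hat a$ by a score drawn from the subprobability measure
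$$\nu_a(ds)=\frac{w\,\alpha_a(s,\tilde\theta-\gamma)}{(1-w)\rho}\,\pi(ds).$$
With the remaining probability, display $a$ itself.

**Lemma 3.** *There are constants $n_0$ and $c$, independent of $\gamma$ and $\zeta$, such that for $n\ge n_0$ the PC policy is well defined and stereotype-proof. Under $\theta$, it uses the base rule with probability at most $c(\|\theta-\gamma\|+n^{-1/2})$.*

The weights serve two purposes. When the sample disagrees with the guess, more workers are sent to the base rule, so the tokens never run out. Moreover, $w_i$ is independent of $T_i$, so this adjustment introduces no bias.

**The price of stereotype-proofness.** Let the platform's objective be any measurable $u(Q,S_1,\dots,S_K)\in[0,1]$. After normalization, this covers employer surplus, worker welfare and commission revenue.

Let $V_{\mathcal R}(\theta)$ be the supremum of $\mathbb E_\theta u$ over mixed plans that are calibrated at $\theta$ and have scores in $\mathcal R$. This is the value of optimal information design with scores in $\mathcal R$ when everyone knows $\theta$.

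**Theorem 2 (Optimal design under unknown stereotypes).** *Suppose that $\Theta\subset\mathcal R\subset\operatorname{int}\mathcal C$ with $\mathcal R$ compact. There is a constant $c$ such that the following hold for $n\ge n_0$.*

1. *Some stereotype-proof rule uses at most $2n+N$ signals, with $N$ as in Lemma 2, and satisfies*
$$\mathbb E_\theta u\ge V_{\mathcal R}(\theta)-c/\sqrt n\qquad\text{for all }\theta\in\Theta .$$
2. *Some rule that never uses more than $3n$ signals has the same payoff guarantee when scores are taken at face value. It satisfies $\|\mathbb P_\theta(Q=\cdot\mid S)-S\|\le ce^{-n/c}$ almost surely, for all $\theta\in\Theta$.*
3. *Let feedback be exogenous and $u$ continuous. No stereotype-proof rule exceeds $V_{\mathcal C}(\theta)$ at any $\theta$. For every $\varepsilon>0$, one such rule is within $\varepsilon$ of $V_{\mathcal C}(\theta)$ at all $\theta$.*

Neither rate in $n$ can be improved in general.

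**Theorem 3 (Lower bounds).** *Let there be two skill levels, and let $\Theta$ be an interval. The following hold for some $c>0$ and all $n\ge1$, even if peer signals reveal the peers' true skills.*

1. *Suppose that a rule never uses more than $n$ signals and that $|\mathbb P_\theta(Q=H\mid S)-S|\le\varepsilon$ almost surely for all $\theta\in\Theta$. Then $\varepsilon\ge c^{\,n+1}$.*
2. *In some market with $K=1$ and $\mathcal R$ as in Theorem 2, every stereotype-proof rule with expected sample size at most $n$ has employer surplus at most $V_{\mathcal R}(\theta)-c/\sqrt n$ at some $\theta$.*

### 4.3 Eliminating discrimination in the review market

Let $\theta_-<\theta_+$ be the extreme points of $\Theta$. We measure the strength of the stereotypes by the odds ratio

$$\kappa=\frac{\theta_+(1-\theta_-)}{\theta_-(1-\theta_+)} .$$

Our benchmark is the *transparent market*, in which all employers know $\theta$ and see full histories.

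**Theorem 4 (Zero discrimination gap).** *In the review market, there are constants $1<\Lambda\le\overline\Lambda$, depending only on the shock distributions, such that:*

1. *If $\overline\Lambda^{K-1}\le\kappa$, no stereotype-proof rule exists.*
2. *If $\Lambda^{K-1}>\kappa$, one exists. When the groups have the same skill distribution, its face-value equilibrium has $d(H,K)=d(L,K)=0$ for every $\delta$ and every population of stereotypes.*
3. *Fix $\delta$ and $\Theta$. There is $c>0$ such that, for all large $K$, this rule can be chosen so that each skill level's welfare and the average employer surplus are within $e^{-cK}$ of their values in the transparent market, for every $\theta\in\Theta$.*

The platform does not identify biased employers, alter the matching or conceal group membership. All scores are true probabilities.

## 5 Conclusion and Open Questions

A platform can neutralize a stereotype without correcting it. To do so, it must commit to its rule and keep raw histories, ages and peer samples confidential. The policy addresses mistaken beliefs only. It leaves taste-based bias in place, as well as any differences due to unequal skill distributions.

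Three questions remain open. With endogenous feedback, Theorem 4 determines the critical lifetime only up to a constant factor. In that case we also do not show that the face-value equilibrium is unique. Finally, our constants can grow quickly with $K$, and a computationally efficient base rule would be valuable.

## References

[1] R. Alonso and O. Câmara. Bayesian persuasion with heterogeneous priors. *Journal of Economic Theory*, 2016.

[2] R. Cui, J. Li and D. Zhang. Reducing discrimination with reviews in the sharing economy. *Management Science*, 2020.

[3] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM*, 2021.

[4] B. Edelman, M. Luca and D. Svirsky. Racial discrimination in the sharing economy. *American Economic Journal: Applied Economics*, 2017.

[5] M. Escudé, P. Onuchic, L. Sinander and Q. Valenzuela-Stookey. Misperception and informativeness in statistical discrimination. arXiv:2508.20053.

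[6] D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[7] T. Gillis, B. McLaughlin and J. Spiess. On the fairness of machine-assisted human decisions. arXiv:2110.15310.

[8] S. Hart. Calibrated forecasts: The minimax proof. Preprint, 2022.

[9] A. Jain and V. Perchet. Calibrated forecasting and persuasion. arXiv:2406.15680.

[10] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[11] X. Lambin and E. Palikot. Fighting discrimination with reputation: The case of online platforms. arXiv:2607.05627.

[12] F. Monachou and I. Ashlagi. Discrimination in online markets: Effects of social bias on learning from reviews and policy design. *NeurIPS*, 2019.

[13] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[14] H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

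[15] J. Tang, J. Zhang, F. Fang and Z. S. Wu. Persuasive prediction via decision calibration. arXiv:2505.16141.

[16] Y. Zu, K. Iyer and H. Xu. Learning to persuade on the fly: Robustness against ignorance. arXiv:2102.10156.

# Appendix

Appendix A verifies the model's assumptions for the review market. Appendices B and C prove the results of Sections 3 and 4. Appendix D contains the sampling lemmas, and Appendix E treats more general stereotypes.

## A The Review Market

Let $\varphi_Q(a)=\mathbb P(a+\mathbf 1_{\{Q=H\}}+P_k\ge0)$. By (2), these continuous functions satisfy $0<\varphi_L<\varphi_H<1$ on $[\underline a,\overline a]$. The outcomes are a good review, a bad review and no review, with

$$g_Q(\text{good}\mid s)=\eta\,\mathbb E[\varphi_Q(A_k);\,A_k+s+\mu_P\ge0].$$

For a bad review, replace $\varphi_Q$ by $1-\varphi_Q$. Both probabilities are positive and continuous on $[0,1]$. The probability of no review does not depend on $Q$.

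Let $\Lambda$ and $\overline\Lambda$ be the smallest and largest values, over $s\in[0,1]$, of the two ratios

$$\frac{g_H(\text{good}\mid s)}{g_L(\text{good}\mid s)},\qquad \frac{g_L(\text{bad}\mid s)}{g_H(\text{bad}\mid s)}.$$

By compactness, $1<\Lambda\le\overline\Lambda<\infty$.

To obtain a peer signal, take a random earlier worker, let $s$ be his first score, and compute from his first outcome

$$Z=\frac{\mathbf 1_{\{\text{good}\}}-g_L(\text{good}\mid s)}{g_H(\text{good}\mid s)-g_L(\text{good}\mid s)} .$$

Then $\mathbb E[Z\mid Q,s]=\mathbf 1_{\{Q=H\}}$, and $|Z|\le b$ for a constant $b$. Flip a coin with heads probability $\frac12+\frac Z{4b}$. It lands heads with probability $\frac12$ given $L$ and $\frac12+\frac1{4b}$ given $H$, however the peer was rated. It is therefore a valid peer signal.

## B Proofs from Section 3

Every finite sequence of signals has positive probability under every $\theta\in\Theta$, and so does every skill level. Hence, for any rule, *the laws of $S$ under different $\theta\in\Theta$ have the same null sets*.

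***Proof of Lemma 1.*** Suppose that the other employers take scores at face value. For every Borel set $E$ and every $\theta$, equation (1) gives

$$\mathbb P_\theta(Q=q,S\in E)=\mathbb E_\theta[S_q;S\in E].$$

Integrating over an employer's stereotype shows that her posterior is $S$. The exceptional set is null under the true $\theta$ as well. Taking the score at face value is thus optimal for her.

Given $Q$, the law of a worker's scores and outcomes is determined by $\zeta_\theta$, $f$ and $g$. These coincide for two groups with the same $\theta$. ∎

***Proof of Theorem 1.*** Part 2 follows from Lemma 2 with $\mathcal R=\Theta$.

For part 1, the posterior given the plan, the age and the current history is an average of period-$K$ posteriors. It therefore lies in $\overline{\mathcal D}(\theta)$. By (1), $S$ is a conditional expectation of this posterior, so $S\in\overline{\mathcal D}(\theta)$ almost surely under $\theta$. The same then holds under every $\theta'\in\Theta$.

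An intersection of closed subsets of $\Delta$ equals a countable subintersection. Thus $S\in\overline{\mathcal C}$ almost surely, and $\theta=\mathbb E_\theta S\in\overline{\mathcal C}$.

Suppose that some $\theta\in\Theta$ is not interior to $\overline{\mathcal C}$. Then there is a nonconstant affine function $\phi$ on $\Delta$ with $\phi\ge0$ on $\overline{\mathcal C}$ and $\phi(\theta)=0$. Since $\mathbb E_\theta\phi(S)=0$, we have $\phi(S)=0$ almost surely. Hence $\phi(\theta')=\mathbb E_{\theta'}\phi(S)=0$ for all $\theta'\in\Theta$. This is impossible because $\Theta$ affinely spans $\Delta$. ∎

## C Proofs from Section 4

Let $\mathcal S\subset\mathcal P$ be a finite set that contains the vertices and is within distance $\xi$ of every point of $\mathcal P$. A *label* $j$ is either a point of $\mathcal S$ or a token $\hat a$. Write $s(j)$ for the score that it displays.

Let $\Omega$ be the finite set of plans that use these labels, with tokens only in period $K$. For $\omega\in\Omega$, let $F_q^\omega(j)$ be the probability of label $j$ at a random age, given skill $q$. It does not depend on $\theta$.

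A *bet* is a family $\lambda=(\lambda_j)$ of vectors in $\mathbb R^{\mathcal Q}$ with $\langle\lambda_j,s(j)\rangle=0$. Its norm is $\max_j\|\lambda_j\|_\infty$. Its *gain* against $\omega$ is $\sum_j\langle\lambda_j,\theta\circ F^\omega(j)\rangle$.

**Lemma C.1.** *There is $r_*>0$ such that, for all sufficiently small $\xi$ and all $\theta\in\Theta$, every bet of norm one has gain at least $r_*$ against some $\omega\in\Omega$.*

*Proof.* Let $\ell^r(h)\in\mathbb R^{\mathcal Q}$ be the likelihood vector of a period-$K$ history $h$ when all earlier scores equal $r$. Define

$$\Gamma(\theta,r,v)=\sum_h\langle v,\theta\circ\ell^r(h)\rangle^+ .$$

Let $v$ range over the compact set of vectors that have $\|v\|_\infty=1$ and are orthogonal to some point of $\mathcal P$. The function $\langle v,\cdot\rangle$ is nonconstant on $\Delta$ and vanishes at an interior point of $\mathcal D(\theta)$. It is therefore positive at some posterior, so $\Gamma(\theta,\theta,v)>0$.

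By compactness and continuity, there are $c_0,b>0$ such that $\Gamma(\theta,r,v)\ge c_0$ whenever $\|r-\theta\|\le b$. Choose $\varepsilon\in(0,1)$ so that every point of $\Delta$ within $2\varepsilon$ of $\Theta$ lies in $\mathcal P$. Put $r_*=\varepsilon c_0/(2K)$, and let $\xi\le\min(b,r_*)$.

Given a bet of norm one, choose $j$ with $\|\lambda_j\|_\infty=1$, and choose $r\in\mathcal S$ within $\xi$ of $\theta$. Display $r$ in the first $K-1$ periods.

Let $E$ be the event that $\langle\lambda_j,\theta\circ\ell^r(h)\rangle>0$ and that an independent coin with heads probability $\varepsilon$ lands heads. The skill distribution $\theta'$ given $E^c$ is within $2\varepsilon$ of $\theta$, so some $r'\in\mathcal S$ is within $\xi$ of $\theta'$. In period $K$, use label $j$ on $E$ and label $r'$ otherwise.

Each of the first $K-1$ periods contributes $\langle\lambda_r,\theta-r\rangle\ge-\xi$ to $K$ times the gain. In the last period, $E$ contributes at least $\varepsilon c_0$, and $E^c$ contributes at least $-\xi$. The expected gain is thus at least $(\varepsilon c_0-K\xi)/K\ge r_*$. One of the two plans in this mixture does at least as well. ∎

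***Proof of Lemma 2.*** Fix a small $\xi$. Let $\mathcal W$ be the space of families $(b_j)$ in which each $b_j\in\mathbb R^{\mathcal Q}$ has coordinate sum zero, and fix a basis of it. Let $M_\theta:\mathbb R^\Omega\to\mathcal W$ have columns

$$\big(\theta\circ F^\omega(j)-\langle\theta,F^\omega(j)\rangle\,s(j)\big)_j,\qquad\omega\in\Omega .$$

A distribution $z$ on $\Omega$ gives each label $j$ the posterior $s(j)$ exactly when $M_\theta z=0$.

Every linear functional on $\mathcal W$ is represented by a unique bet, and its value on a column is the gain. By Lemma C.1 and separation,

$$\text{the convex hull of the columns contains the ball of radius }r_*\text{ about }0, \tag{5}$$

in the norm dual to that on bets. Thus $M_\theta$ is onto, and its kernel contains a strictly positive vector.

The entries of $M_\theta$ are linear in $\theta$. The projection onto its kernel,

$$\Pi_\theta=I-M_\theta^\top(M_\theta M_\theta^\top)^{-1}M_\theta ,$$

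is therefore rational in $\theta$, with no poles on $\Theta$. If $z^0$ is a positive kernel vector at $\theta_0$, then $\Pi_\theta z^0$ stays positive near $\theta_0$. A partition of unity now gives a continuous, positive kernel vector on all of $\Theta$.

Approximate this vector uniformly by polynomials, apply $\Pi_\theta$, and normalize. If the approximation is close enough, we obtain a positive, rational probability vector $z(\theta)$ with $M_\theta z(\theta)=0$.

Under $z(\theta)$, the probability $m_a(\theta)$ of token $\hat a$ is positive and rational. Choose $0<\rho<\min_{a,\theta}m_a(\theta)$. Modify the distribution of the plan as follows: independently for each $a$, with probability $1-\rho/m_a(\theta)$, replace $\hat a$ by $a$ throughout.

Every label remains calibrated, and property 3 holds. The modified distribution on $\Omega$ is still rational and positive on the compact set $\Theta$, which gives property 1. Lemma D.2 samples from it without knowing $\theta$ and gives property 2. ∎

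***Proof of Lemma 3.*** *Coefficients.* The compact set $\mathcal R$ is interior to the cone generated by $\mathcal P$. Choose $r_0>0$ so that $s+v$ lies in this cone whenever $s\in\mathcal R$ and $\|v\|\le r_0$.

Let $\theta_{\min}$ be the smallest coordinate of any point of $\Theta$, and put $\tau(e)=\|e\|/(r_0\theta_{\min})$. Then $\|(e/\gamma)\circ s\|\le r_0\tau(e)$, so $\tau(e)s-(e/\gamma)\circ s$ lies in the cone. Take its nonnegative vertex coefficients of least Euclidean norm, which is a measurable choice. Summing coordinates gives $\sum_a\alpha_a\le(1+r_0)\tau(e)$. This proves (4).

*Feasibility.* Let $\|T\|\le b$, and let $\bar T$ be the sample mean. We have $|t_i-t_j|\le2b/(n-1)$ and $|w_i-w_j|=\sigma w_iw_j|t_i-t_j|$. Averaging over $j$ gives $|w_i-w|\le 2\sigma bw/(n-1)$. Consequently,

$$\|\tilde\theta-\bar T_{-i}\|\le\|\tilde\theta-\bar T\|+\|\bar T-\bar T_{-i}\|\le\frac{2\sigma b^2}{n-1}+\frac{2b}n .$$

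For $n\ge n_0$, this is at most $n^{-1/2}$, so $\|\tilde\theta-\gamma\|\le t_i$ for every $i$. Since $\sigma w_it_i=1-w_i$, averaging gives

$$\sigma w\|\tilde\theta-\gamma\|\le1-w .$$

By (4) and $\sigma=c_\alpha/\rho$, each $\nu_a$ has mass at most one, for every sample.

*Calibration.* Fix $\theta$ and condition on $T_1,\dots,T_n$. We view the joint law of skill and score as a vector measure. Calibration means that it equals $s$ times a scalar measure, and this property is preserved by sums and expectations.

The base rule uses fresh signals. By Lemma 2, its ordinary displays and its unreplaced tokens contribute measures of the required form.

By (3), the target contributes $w\,(\theta/\gamma)\circ s\,\pi(ds)$. The replaced tokens contribute $(1-w)\sum_a\rho\,a\,\nu_a(ds)$. By (4), these last two contributions sum to

$$w\big(1+\tau(\tilde\theta-\gamma)\big)\,s\,\pi(ds)+\frac{w(\theta-\tilde\theta)}{\gamma}\circ s\,\pi(ds).$$

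The first term has the required form. The second has expectation zero, because $w_i$ is independent of $T_i$ and so

$$\mathbb E_\theta\big[w(\theta-\tilde\theta)\big]=\frac1n\sum_i\mathbb E_\theta\big[w_i(\theta-T_i)\big]=0 .$$

Thus PC is calibrated at every $\theta\in\Theta$.

*Cost.* The base rule is used with probability

$$\mathbb E_\theta(1-w)\le\sigma\,\mathbb E_\theta t_1\le\sigma\|\theta-\gamma\|+O(n^{-1/2}).\qquad ∎$$

***Proof of Theorem 2.*** *Part 1.* Let $c_1$ be one plus the constant of Lemma 3. Let $\hat\theta$ be the mean of a preliminary sample of $n$ vectors $T$.

Choose $\gamma\in\Theta$ to maximize $V_{\mathcal R}(\gamma)-c_1\|\gamma-\hat\theta\|$ to within $n^{-1/2}$. Choose $\zeta$ to attain $V_{\mathcal R}(\gamma)$ to within $n^{-1/2}$. Only finitely many such choices are needed. Now run PC on fresh signals.

The rule is calibrated at every $\theta$ conditionally on $\hat\theta$, and hence also unconditionally. The value of $\zeta$ changes by at most $\|\theta-\gamma\|$ between $\gamma$ and $\theta$. Lemma 3 therefore gives

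$$\begin{aligned}
\mathbb E_\theta[u\mid\hat\theta]&\ge V_{\mathcal R}(\gamma)-c_1\|\theta-\gamma\|-O(n^{-1/2})\\
&\ge V_{\mathcal R}(\gamma)-c_1\|\gamma-\hat\theta\|-c_1\|\hat\theta-\theta\|-O(n^{-1/2})\\
&\ge V_{\mathcal R}(\theta)-2c_1\|\hat\theta-\theta\|-O(n^{-1/2}).
\end{aligned}$$

Taking expectations proves the claim.

*Part 2.* Stop the base rule after $n$ signals, and select a fixed plan in $\Omega$ if it has not finished. By properties 1 and 2 of Lemma 2, each plan's probability changes by a factor of $1+O(e^{-n/c})$.

The new joint law of skill and scores thus has density $1+O(e^{-n/c})$ with respect to the old one, uniformly in $\theta$. Both the payoff bound and the posterior bound follow.

*Part 3.* The upper bound follows from part 1 of Theorem 1. For the lower bound, take a mixed plan that is calibrated at $\theta$ and has scores in $\mathcal C$. With probability $\varepsilon$, run it on an independently simulated worker in place of the actual one. In either case, display $(1-\varepsilon)s+\varepsilon\theta$ when it outputs $s$.

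Since feedback is exogenous, the new mixed plan is calibrated at $\theta$. Its scores lie in the compact set

$$\mathcal R_\varepsilon=(1-\varepsilon)\mathcal C+\varepsilon\operatorname{conv}\Theta,$$

which contains $\Theta$ and lies in $\operatorname{int}\mathcal C$. By uniform continuity of $u$, we have $V_{\mathcal R_\varepsilon}\to V_{\mathcal C}$ uniformly as $\varepsilon\to0$. Apply part 1 to $\mathcal R_\varepsilon$. ∎

***Proof of Theorem 3.*** *Part 1.* Write $\Theta=[\theta_-,\theta_+]$. The function $\chi(\theta)=\mathbb E_\theta S-\theta$ is a polynomial of degree at most $n+1$ on $[0,1]$, and $|\chi|\le\varepsilon$ on $\Theta$.

Because likelihood ratios are bounded, all posteriors under $\theta_-$ are at least some $m>0$ that does not depend on the rule. Hence $S\ge m-\varepsilon$ almost surely under $\theta_-$. This remains true under $\theta=0$ by absolute continuity, so $\chi(0)\ge m-\varepsilon$.

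Chebyshev's extremal inequality says that a polynomial of degree at most $k$ that is bounded by $\varepsilon$ on $[-1,1]$ is bounded by $\varepsilon(2|x|)^k$ at any real $x$ with $|x|\ge1$. After rescaling,

$$m-\varepsilon\le\varepsilon\left(2\,\frac{\theta_++\theta_-}{\theta_+-\theta_-}\right)^{n+1},$$

which proves the claim.

*Part 2.* Let $\Theta=[0.45,0.55]$ and $\mathcal R=[0.1,0.9]$. Let records lie in $\{-2,-1,0,1,2\}$, with

$$f_H=\tfrac1{701}(1,100,100,400,100),\qquad f_L(x)=f_H(-x).$$

The extreme likelihood ratios are $100^{\pm1}$, so $\mathcal R\subset\operatorname{int}\mathcal C$.

Hiring pays $\mathbf 1_{\{Q=H\}}-t$, where the employer's cost $t$ is uniform on $[0.4,0.6]$. Her surplus at a calibrated score is $U(s)=\mathbb E(s-t)^+$. This convex function has $U''=5$ on $(0.4,0.6)$ and is affine on either side.

Let $Y$ be the posterior given the record. It equals $\theta$ when $X=0$, which has probability above $1/8$. It exceeds $0.6$ when $X>0$ and is below $0.4$ when $X<0$. Revealing the sign of $X$ therefore attains the full-information surplus, with scores in $\mathcal R$. Thus $V_{\mathcal R}(\theta)=\mathbb E_\theta U(Y)$.

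A stereotype-proof rule has $\mathbb E_\theta[Y\mid S]=S$, and its loss is $\mathcal L(\theta)=\mathbb E_\theta[U(Y)-U(S)]$. Let $\tilde U$ be the convex function obtained from $U$ by taking chords on $[0.4,\theta]$ and $[\theta,0.6]$. Then $\tilde U\ge U$, $\tilde U(Y)=U(Y)$, and $\tilde U(s)-U(s)\ge|s-\theta|/8$ for $s\in\Theta$. Jensen's inequality gives

$$\mathcal L(\theta)\ge\tfrac18\,\mathbb E_\theta\big[|S-\theta|;\,S\in\Theta\big]. \tag{6}$$

Next, fix a smooth, nonzero $\psi\ge0$ that is supported in $\Theta$, is maximal at $1/2$, and has $\psi''\le5$. Jensen's inequality for the convex function $U-\psi$ gives

$$\mathcal L(1/2)\ge\psi(1/2)\big(\tfrac18-\mathbb P_{1/2}(S\in\Theta)\big).$$

We may therefore assume that $\mathbb P_{1/2}(S\in\Theta)\ge1/16$, since otherwise the loss is at least a constant.

Put $\varepsilon=1/(64\sqrt n)$ and $\theta'=1/2+\varepsilon$. By Wald's identity and data processing, the relative entropy between the laws of $S$ under $1/2$ and $\theta'$ is at most $4(n+1)\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/32$. Their common part thus gives $\Theta$ mass at least $1/32$.

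Since $|s-1/2|+|s-\theta'|\ge\varepsilon$, inequality (6) yields $\mathcal L(1/2)+\mathcal L(\theta')\ge\varepsilon/256$. ∎

***Proof of Theorem 4.*** Write $o_\pm=\theta_\pm/(1-\theta_\pm)$. The histories with only good reviews and only bad reviews show that $\mathcal C$ contains all beliefs with odds in

$$\big[o_+\Lambda^{-(K-1)},\ o_-\Lambda^{K-1}\big].$$

Likewise, $\overline{\mathcal C}$ is contained in the corresponding interval for $\overline\Lambda$. Theorem 1 and Lemma 1 give parts 1 and 2.

For part 3, put $J=\lfloor K\log\Lambda/(2\log\overline\Lambda)\rfloor$. Let $\omega_\gamma$ display the posterior under prior $\gamma$ through period $J$, and repeat that last score afterward. This plan is calibrated at $\gamma$ and depends continuously on $\gamma$.

Its scores have odds in $[o_-\overline\Lambda^{-J},\,o_+\overline\Lambda^{J}]$. For large $K$ we have $\kappa\overline\Lambda^J<\Lambda^{K-1}$, so this interval defines an admissible set $\mathcal R$.

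Let $\gamma$ be a point of $\Theta$ nearest to a preliminary sample mean, and run PC with target $\omega_\gamma$. By Lemma 3 and continuity, worker welfare and employer surplus converge to their values under $\omega_\theta$ as $n\to\infty$, uniformly in $\theta$. Choose $n$ so that the differences are at most $e^{-K}$.

It remains to compare $\omega_\theta$ with the transparent market. They agree through period $J$, so worker welfare differs by at most $\delta^J/(1-\delta)$.

Let $Y_k$ be the posterior in the transparent market, and let

$$\varrho=\max_s\sum_o\sqrt{g_H(o\mid s)\,g_L(o\mid s)}<1 .$$

By Bayes' rule, $\mathbb E\sqrt{Y_k(1-Y_k)}$ is multiplied by at most $\varrho$ in each period. Hence

$$\mathbb E|Y_k-\mathbf 1_{\{Q=H\}}|=2\,\mathbb E[Y_k(1-Y_k)]\le\varrho^{k-1}/2 .$$

Employer surplus at a calibrated score is $\mathbb E(A_k+s+\mu_P)^+$, which is 1-Lipschitz in $s$. At any age $k>J$, the two surpluses therefore differ by at most $\mathbb E|Y_k-Y_J|\le\varrho^{J-1}$. All of these errors are exponentially small in $K$. ∎

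## D Auxiliary Lemmas

**Lemma D.1** (Theorem 2 and Proposition 21 in [13]). *Let $I\subset(0,1)$ be a closed interval, and let $\phi:I\to(0,1)$ be real analytic. There is an algorithm that turns independent flips of a coin with unknown heads probability $p\in I$ into one flip with heads probability $\phi(p)$. The number of flips it uses has an exponential tail, uniformly in $p$.*

**Lemma D.2.** *Let $z(\theta)$ be a strictly positive probability vector whose entries are rational functions with denominators that do not vanish on $\Theta$. Then one can sample from $z(\theta)$ using a number of peer signals that has an exponential tail, uniformly on $\Theta$.*

*Proof.* Multiply by the square of a common denominator and rescale. This gives $z_\omega=y_\omega/\sum_{\omega'}y_{\omega'}$, where the $y_\omega$ are polynomials with values in some interval $[m,1/2]$ on $\Theta$, with $0<m<1/2$.

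Products of coordinates of distinct vectors $T_i$ estimate monomials without bias. So each $y_\omega$ has an unbiased estimator that uses a fixed number of signals and is bounded by some $b\ge1$. It yields a coin with heads probability $p=\frac12+y_\omega/(4b)$. Lemma D.1, applied to $\phi(p)=4b(p-\frac12)$, turns this into a coin with heads probability $y_\omega$.

Now use the Bernoulli race of [3]. Pick $\omega$ uniformly, flip its coin, and repeat until heads appears. The winner has law $z(\theta)$.

Let $N_1$ be the number of signals used in one round, and let $\Phi(t)=\sup_\theta\mathbb E_\theta e^{tN_1}$. Then $\Phi(t)\to1$ as $t\downarrow0$. Each round succeeds with probability at least $m$, so the total number $N$ satisfies

$$\mathbb E_\theta e^{tN}\le\Phi(t)\sum_{k\ge0}(\Phi(t)-m)^k<\infty$$

for small $t>0$. ∎

## E Extensions: Stereotypes About the Evidence

An employer may also believe that a group's records are inflated or unusually noisy. To allow this, let $K=1$ and replace $\Theta$ by a compact set $\mathcal M$ of strictly positive joint laws $\mu(q,x)$ of skill and record. Peer signals are peers' records.

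We assume that distinct members of $\mathcal M$ have distinct record marginals, so that each stereotype is testable. We also assume that the skill marginals $\theta(\mu)$ affinely span $\Delta$. Put

$$\mathcal C=\bigcap_{\mu\in\mathcal M}\operatorname{conv}_x\,\mu(\cdot\mid x).$$

**Theorem 5.** *A rule that is calibrated under every $\mu\in\mathcal M$ exists if and only if $\theta(\mu)\in\operatorname{int}\mathcal C$ for all $\mu$. In that case, for every continuous objective, such rules approach $V_{\mathcal C}(\mu)$ uniformly in $\mu$ and never exceed it.*

*Proof.* Necessity and the upper bound follow as in Theorem 1. For the converse, Lemma C.1 and statement (5) hold with $\mu(\cdot,x)$ in place of $\theta\circ\ell^r(h)$, since their proofs use only continuity and compactness in the parameter. By the shrinking argument in part 3 of Theorem 2, it suffices to approach $V_{\mathcal R}$.

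*Choosing the plans.* Fix $\mu_0$, and round a nearly optimal calibrated mixed plan to $\mathcal S$. The result $z^0$ has imbalance $M_{\mu_0}z^0$ of dual norm at most $\xi$. By (5), some distribution $z^1$ has imbalance $-(r_*/\xi)M_{\mu_0}z^0$. The mixture $(r_*z^0+\xi z^1)/(r_*+\xi)$ is then calibrated.

Mix in a little of a positive kernel vector. For small $\xi$, chosen independently of $\mu_0$, we obtain a positive calibrated distribution with value above $V_{\mathcal R}(\mu_0)-\varepsilon$.

Mixed plans with scores in $\mathcal R$ form a weakly compact set, and calibration is a closed condition. Hence $V_{\mathcal R}$ is upper semicontinuous. Projecting by $\Pi_\mu$ and normalizing therefore gives a positive calibrated distribution with value above $V_{\mathcal R}(\mu)-2\varepsilon$ for all $\mu$ near $\mu_0$. A partition of unity yields a continuous $z(\mu)$ with these properties on all of $\mathcal M$.

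*Sampling.* We follow Keane and O'Brien [10]. Draw $m$ records, choose $\hat\mu\in\mathcal M$ whose record marginal is nearest to their empirical law, and sample from $z(\hat\mu)$. The resulting law $y_1(\mu)$ is continuous. It tends to $z(\mu)$ uniformly as $m\to\infty$, because the marginal map has a uniformly continuous inverse.

For large $m$, the residual $2z-y_1$ is again a positive, continuous probability vector. Repeating the construction on successive residuals gives

$$z=\sum_{k\ge1}2^{-k}y_k,$$

where each $y_k$ can be sampled with finitely many records. Draw $k$ with probability $2^{-k}$ and sample from $y_k$. ∎
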